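# One-Way Functions and Exact Quantiles of Local Description Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local description of a labeled sample consists of retained examples, tags and a program, from which a decoder labels each point with the help of a public random string. Myrisiotis proved that one-way functions exist if and only if it is hard, on uniformly random data, to output a number between two different quantiles of the shortest description length. We remove the gap between the quantiles. For every efficiently universal decoder, every rational $0<\theta<1$ and every large enough polynomial time bound, one-way functions exist if and only if computing the $\theta$-quantile *exactly*, with error probability at most $n^{-1/22}$, is hard on uniform data with $n$-bit points. The same holds for every additive tolerance $d=O(\log n)$, with error probability $4^{-d}n^{-1/22}$. The main step is an unconditional anticoncentration theorem: for any such decoder, the fraction of public strings that admit a short description is rarely close to a prescribed value. We prove it by planting one extra description and using a number-on-the-forehead argument to show that the other descriptions cannot compensate for it.

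## 1. Introduction

A sample compression of a labeled dataset retains some examples and adds enough information to recover all the labels [LW86]. Myrisiotis [Myr] studied the length of the shortest such description when the decoder labels one point at a time, runs in time $t$, and reads a public random tape. The description may depend on the tape, so its minimum length is a random variable. Its $\theta$-quantile is written $\mathsf{pSC}^t_\theta$. The main theorem of [Myr] says that one-way functions exist exactly when it is hard, on uniform data, to output a number between $\mathsf{pSC}^t_{1/2}$ and $\mathsf{pSC}^t_{3/4}$, up to a logarithmic tolerance.

Two quantiles appear for a reason. Let $F_s$ be the fraction of tapes that admit a description of length at most $s$. Without one-way functions, $F_s$ can be estimated to any inverse-polynomial accuracy. A single quantile, however, depends on the sign of $F_s-\theta$, and this difference may be exponentially small. Exact recovery is obtained in [Myr] only under a margin assumption or at a randomly chosen threshold. Recovery at a fixed threshold is the open problem of that paper.

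We prove that on uniform data a margin is present with high probability, for every decoder and every fixed threshold. This gives a characterization of one-way functions by the exact value of one quantile.

### 1.1. Our Results

A *uniform dataset* has $m=m(n)$ independent uniform $n$-bit points and independent uniform labels. We allow every polynomial sample size with $m\ge n^\kappa$ for a constant $\kappa>0$, and every integer tolerance $0\le d=O(\log n)$. Theorems 1.1, 1.2 and 1.4 and Corollary 1.3 hold for every efficiently universal decoder and every polynomial clock $t\ge t_0$. The polynomial $t_0$ depends only on the decoder, $m$ and $d$.

**Table 1.** Results on uniform datasets.

| | [Myr] | This paper |
|---|---|---|
| Task that characterizes one-way functions | A value between two distinct quantiles | One fixed quantile, exactly or within $d$ |
| Exact recovery without one-way functions | Assumed margin or random threshold; any inverse-polynomial error | Fixed threshold, no further assumption; error $n^{-1/22}$ |
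| Failure probability with one-way functions | Some inverse polynomial | Above $4^{-d}n^{-\epsilon}$ for every $\epsilon>0$ |
| Error of an unconditional estimator | $O(m4^{-d})$ | $O(4^{-d})$ |
| Sample size in the characterization | $m\ge 8n$ | $m\ge n^\kappa$ |

**Uniform-data hardness.** Our converse has a specific error rate, so the characterization needs a hardness bound above that rate.

**Theorem 1.1** (Informal; restated as Theorem 4.1). *Suppose one-way functions exist, and fix $0<\theta_1\le\theta_2<1$ and $\epsilon>0$. For all large $n$, every efficient algorithm misses the interval $[\mathsf{pSC}^t_{\theta_1}-d,\mathsf{pSC}^t_{\theta_2}+d]$ with probability greater than $4^{-d}n^{-\epsilon}$.*

**The converse at one quantile.** This is the principal new direction.

**Theorem 1.2** (Informal; restated as Theorem 6.2). *Suppose one-way functions do not exist, and fix a rational $0<\theta<1$. For infinitely many $n$, some fixed efficient algorithm computes $\mathsf{pSC}^t_\theta$ within $d$, with error probability at most $4^{-d}n^{-1/22}$.*

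**Corollary 1.3** (Informal; restated as Corollary 6.3). *For every rational $0<\theta<1$, one-way functions exist if and only if computing $\mathsf{pSC}^t_\theta$ within $d$, with error probability at most $4^{-d}n^{-1/22}$, is hard on uniform data. This includes exact computation, which is the case $d=0$.*

**Anticoncentration.** The converse rests on a statement with no complexity assumption.

**Theorem 1.4** (Informal; restated as Theorem 5.1). *Fix $0<\theta<1$. There is a margin $\delta=\Theta(n^{-4/21})$ such that, except on an $O(4^{-d}n^{-1/21})$ fraction of datasets, no integer $s$ has both $F_s$ and $F_{s+2d}$ within $\delta$ of $\theta$.*

### 1.2. Our Techniques

Consider Theorem 1.4 with $d=0$. A universal decoder runs every program, so we can write one whose descriptions make $F_s$ fluctuate from dataset to dataset. The difficulty is that our program accounts for only a small constant share of all descriptions. The others are outside our control and might cancel these fluctuations.

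We exclude cancellation by planting. Our program defines a family of hypotheses, each active on a small fraction of the tapes. A typical dataset is consistent with polynomially many of them. Labeling the points by a random member therefore hardly changes the distribution of the data. We show that it nevertheless pushes the distribution of $F_s$ upward, near $\theta$, by the contribution of the planted member. A distribution that is nearly invariant under such a shift has little mass near $\theta$.

To prove the shift, we let the planted hypothesis depend on its retained points, and we pick a random set $T$ of $O(\log n)$ of those points. Every short description retains fewer than half of the sample, so almost every one omits at least two points of $T$. Because decoding is local, the validity of all such descriptions on a sample of tapes can be decided by a short number-on-the-forehead protocol, with one player for each point of $T$. The planted distribution fools these protocols. Thus those descriptions behave as they do on uniform data, and the remaining descriptions can only increase $F_s$.

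The argument needs a coding lemma with constant overhead. Every description pays about $\log m$ bits to state how many points it retains. We recover those bits by using $\Omega(m)$ different retained-set sizes and hashing the retained points together with the payload. Retained points are thus used in our proofs, whereas the planted descriptions of [Myr] retain none.

For hardness we use the construction of Liu–Pass [LP20], which hashes both a seed and its image. We apply it to a seed of length $n^{\epsilon'}$, for a small constant $\epsilon'$, so that its polynomial losses become a small power of $n$.

### 1.3. Other Related Work

The model, the basic counting bound and the estimation of $F_s$ by inversion come from [Myr]. That paper builds on Liu–Pass [LP20, LP23] and on Hirahara–Nanashima's study of consistent pointwise programs [HN23]. Descriptions chosen after a public tape were introduced by Goldberg–Kabanets–Lu–Oliveira [GKLO22], and Lu–Santhanam [LS24] study a conditional version with two thresholds. We know of no earlier exact converse at a prescribed threshold without a margin assumption. See [GNO26] for a survey of the area.

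Our coding lemma adapts the hashing arguments of [LOZ22, LP23, HN23, Myr]. Comparing a count with its planted, or size-biased, version is the idea behind the Stein–Chen method [BHJ92]. The discrepancy estimate is the method of Babai–Nisan–Szegedy [BNS92], and the almost independent functions follow Naor–Naor [NN93]. The new step is the combination of these tools in Theorem 1.4.

### 1.4. Discussion

Open Problem 1 of [Myr] asks for exact recovery of the $2/3$-quantile on every PAC-style distribution and with every inverse-polynomial error. We do not prove that full statement. We prove exact recovery on uniform data with error $n^{-1/22}$, which is enough for the characterization. For two separated quantiles, the converse of [Myr] achieves smaller errors than ours does for one. Its hardness theorem also covers the level $\theta=1$, which ours omits.

There is an obstacle to treating all distributions. Appendix A shows that a positive answer to the full problem, for all decoders, would base one-way functions on the average-case hardness of $\mathsf{PP}$. In particular, it would exclude Impagliazzo's Pessiland [Imp95].

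### 1.5. Open Problems

**Open Problem 1.** Does Theorem 1.2 hold with every inverse-polynomial error?

Our proof uses about $\log(1/\delta)$ players to obtain margin $\delta$, and the discrepancy estimate gives nothing beyond $\log n$ players.

**AI Disclosure.** This paper, including its proofs, was produced by an AI system.

### 1.6. Paper Organization

Section 2 gives the model and the imported results. Section 3 proves the counting and coding bounds, and Section 4 proves hardness. Section 5 proves anticoncentration. Section 6 derives the converse and the characterization. Appendix A concerns general PAC-style distributions.

## 2. Preliminaries

Logarithms are binary, and PPT means probabilistic polynomial time. A *schedule* is a polynomially bounded integer function of $n$ computable in time polynomial in $n$. A *polynomial clock* is a positive schedule. We fix schedules $m\ge n^\kappa$ and $0\le d=O(\log n)$, and write $b_m=\lceil\log(m+1)\rceil$.

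All estimates are asserted for sufficiently large $n$, which is also the meaning of *eventually*. Implied constants may depend on the fixed decoder, schedules and quantile levels. We write $\mathrm{negl}$ for a quantity that is eventually below every inverse polynomial.

### 2.1. Certificates and Sampling

We use the model of [Myr, Section 2.1]. A dataset is a pair $(x,y)$ with $x\in(\{0,1\}^n)^m$ and $y\in\{0,1\}^m$. Probabilities over datasets are uniform unless stated otherwise.

**Definition 2.1** (Certificates and quantiles [Myr]). A *certificate* consists of a set $A\subseteq[m]$, one tag bit for each index in $A$, and a program $\beta$. With $k=|A|$, its *price* is
$$b_m+\Big\lceil\log\binom mk\Big\rceil+k+|\beta|.$$
The *anchor list* $L_A$ contains the retained points $x_i$, $i\in A$, and their tags, in increasing order of index.

On a public tape $w\in\{0,1\}^t$, the certificate labels a query $z$ by running $U(\beta,L_A,w,z)$ for $t$ steps. A timeout or malformed output gives the label zero. The certificate is *valid on $w$* if it labels every $x_i$ by $y_i$. Let $g_w(x,y)$ be the least price of a certificate valid on $w$, and put
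$$F_s(x,y)=\Pr_w[g_w(x,y)\le s],\qquad \mathsf{pSC}^t_\theta(x,y)=\min\{s\in\mathbb Z_{\ge0}:F_s(x,y)\ge\theta\}.$$
The minimum of an empty set is $\infty$.

The decoder $U$ is *efficiently universal*. This means that every deterministic procedure $\Pi$ has a header $\sigma$ with $U(\sigma v,L_A,w,z)=\Pi(v,L_A,w,z)$ for every payload $v$. The simulation time is a fixed polynomial in the running time of $\Pi$ and the lengths of $\sigma v$, $L_A$ and $z$. A procedure learns $n$ from the query and can then compute any fixed schedule. We assume nothing else about $U$.

We split each point as $z=(z',z'')$. The *head* $z'$ has $\lceil n/2\rceil$ bits and the *tail* $z''$ has $\lfloor n/2\rfloor$ bits. A uniform dataset has distinct heads except with negligible probability.

### 2.2. Cryptographic Background and Imported Tools

One-way functions are secure against uniform PPT algorithms at all large lengths.

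**Theorem 2.2** ([HILL99]). *If one-way functions exist, there is a polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ whose output on a uniform seed is distinguished from uniform by every PPT test with only negligible advantage.*

**Theorem 2.3** ([Yao82]; see [Gol01, Section 2.3]). *Suppose one-way functions do not exist. For every polynomial-time function $f$ and positive polynomial $P$, some PPT algorithm, given $1^N$ and $f(u)$ for a uniform $u\in\{0,1\}^N$, finds a preimage with probability at least $1-1/P(N)$ for infinitely many $N$.*

Binary fields can be constructed deterministically in time polynomial in their degree [Sho90]. The powering construction of [AGHP92, Proposition 3] maps $2h$ bits to $N$ bits with bias at most $N2^{-h}$. Taking $h=\lfloor n/4\rfloor$ gives the following.

**Theorem 2.4** (Small-bias maps). *For every positive schedule $N$ there is a polynomial-time map $S_N:\{0,1\}^{\lfloor n/2\rfloor}\to\mathbb F_2^N$ such that, for large $n$ and every nonzero $v$,*
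$$\big|\mathbb E_{z''}(-1)^{\langle v,S_N(z'')\rangle}\big|\le 2^{-n/5}.$$

**Lemma 2.5** (Discrepancy bound [BNS92, Raz00]). *Let $u_1,\dots,u_q,\xi$ be independent finite random variables, with $q\ge1$. Let $f(u,\xi)$ be real, and let $\chi_i(u,\xi)\in[0,1]$ not depend on $u_i$. Then*
$$\Big|\mathbb E\Big[f\prod_i\chi_i\Big]\Big|^{2^q}\le\mathbb E\prod_{\omega\in\{0,1\}^q}f(u_1^{\omega_1},\dots,u_q^{\omega_q},\xi),$$
*where $u_i^0,u_i^1$ are independent copies of $u_i$.*

*Proof.* Take $\chi_q$ outside the expectation over $u_q$ and apply Cauchy–Schwarz. This squares the expectation, removes $\chi_q$ and duplicates $u_q$, which proves the case $q=1$. For $q>1$, absorb both copies of $u_q$ into $\xi$ and use induction. ∎

We also use two bounds for a binomial variable $Z$ with mean $\Lambda$:
$$\mathbb EZ^r\le(\Lambda+r)^r,\qquad \mathbb E(Z-\Lambda)^r=O_r(\Lambda^{r/2})\quad\text{for even $r$ and }\Lambda\ge1. \tag{1}$$
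Both follow by expanding into indicators. In the first, which holds for all $r$ and $\Lambda$, each successive index either repeats an earlier one or is new. In the second, only terms with at most $r/2$ distinct indices survive.

## 3. Counting and Coding

The first two parts of the next lemma are from [Myr, Lemma 3.1].

**Lemma 3.1** (Counting).

1. *At most $2^{s+1}$ certificates have price at most $s$.*
2. *For every $x$ and $\theta>0$, we have $\Pr_y[F_s\ge\theta]\le2^{s+1-m}/\theta$.*
3. *A certificate of price less than $m+b_m$ retains fewer than $m/2$ points.*

*Proof.* Write down $k$, the lexicographic rank of $A$, the tags and the program. This encoding is injective, can be decoded in polynomial time, and has length equal to the price. Part 1 follows.

For fixed $x$ and $w$, each certificate is valid for exactly one $y$. Hence $\mathbb E_yF_s\le2^{s+1-m}$, and Markov's inequality gives part 2.

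If $k\ge m/2$, omitting one element from each of $m-k$ disjoint pairs shows that $\binom mk\ge2^{m-k}$. The price is then at least $b_m+m$. ∎

For a header $\sigma$ and an integer $s\in[m/2,2m]$, let $\mathcal C(\sigma,s)$ be the set of certificates of price exactly $s$ whose program begins with $\sigma$ and whose number of retained points lies in $[m/32,m/16]$.

**Lemma 3.2** (A large family). *Fix $\sigma$. For each integer $k\in[m/32,m/16]$, the members of $\mathcal C(\sigma,s)$ with $k$ retained points are obtained by freely choosing a $k$-set, $k$ tags and a payload of a prescribed length. There are at least $2^{s-|\sigma|}/(4(m+1))$ of them. Consequently, $|\mathcal C(\sigma,s)|\ge2^{s-|\sigma|-8}$.*

*Proof.* We have $\binom mk2^k\le(32e)^{m/16}\le2^{0.41m}$. The payload length $s-b_m-\lceil\log\binom mk\rceil-k-|\sigma|$ is therefore nonnegative. Multiplying the numbers of sets, tags and payloads gives the first bound, since each of the two ceilings costs a factor of at most two. There are at least $m/32-1\ge(m+1)/64$ values of $k$. ∎

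A *concept sampler* is a polynomial-time Boolean function $Q(r,z)$ of a seed $r$, whose length is a schedule, and a point $z$. Write $Q(y\mid x)=\Pr_r[Q(r,x_i)=y_i\text{ for all }i]$.

**Lemma 3.3** (Coding with constant overhead). *For every concept sampler $Q$ and $\theta<1$, there are an integer $c$ and a polynomial $t_Q$ with the following property. If $t\ge t_Q$, the points of $x$ are distinct, and $s\in[m/2,2m]$ is an integer with $Q(y\mid x)\ge2^{c-s}$, then $F_s(x,y)\ge\theta$. The polynomial $t_Q$ depends on $Q$ only through an eventual polynomial bound on its seed length and running time.*

*Proof.* Consider the following procedure, and let $\sigma$ be its header. It encodes its anchor list and payload injectively as a string of a fixed polynomial length. It reads a uniform affine map over $\mathbb F_2$ from the public tape and applies the map to that string, obtaining a seed $r$. It returns $Q(r,z)$. Let $t_Q$ bound its simulation time.

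Since the points are distinct, different members of $\mathcal C(\sigma,s)$ give different strings. Their seeds are therefore uniform and pairwise independent. The number of valid members has mean at least $2^{c-|\sigma|-8}$ and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $2^{|\sigma|+8-c}$. Choose $c$ to make this at most $1-\theta$. ∎

Apply the lemma to the sampler that returns the first bit of the value of a random polynomial of degree less than $m$ over $\mathbb F_{2^n}$. It has $Q(y\mid x)=2^{-m}$ on distinct points. Thus for every $\theta<1$ there is a constant $c_\theta$ such that, above a fixed polynomial clock,
$$F_{m+c_\theta}(x,y)\ge\theta\qquad\text{whenever the points of $x$ are distinct.} \tag{2}$$

From now on, $t_0$ is a polynomial large enough for (2), for the samplers in Section 4 and for the procedure in Section 5.1. It depends only on $U$, $m$ and $d$. We fix any polynomial clock $t\ge t_0$.

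## 4. Hardness on Uniform Datasets

Let $M_x$ be the $m\times m$ binary matrix with rows $S_m(x_i'')$. By Theorem 2.4 and Fourier inversion, a row lies in a given subspace of codimension $j$ with probability at most $2^{-j}+2^{-n/5}$. Exposing the rows in order gives
$$\Pr[M_x\text{ is invertible}]\ge\prod_{j=1}^m(1-2^{-j}-2^{-n/5})\ge\tfrac14. \tag{3}$$
If $M_x$ is invertible, then the points are distinct.

**Theorem 4.1** (Restatement of Theorem 1.1). *Suppose one-way functions exist. Fix $0<\theta_1\le\theta_2<1$ and $\epsilon>0$. On a uniform dataset, every PPT algorithm $B$ eventually has probability greater than $4^{-d}n^{-\epsilon}$ of failing to output a value in $[\mathsf{pSC}^t_{\theta_1}-d,\mathsf{pSC}^t_{\theta_2}+d]$.*

*Proof.* We build labels with short certificates from a pseudorandom generator. We then show that an algorithm with smaller failure probability recognizes these labels, and turn it into a distinguisher.

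*The labels.* Take $G$ from Theorem 2.2. Put $\lambda=\lfloor n^{1/j}\rfloor$, where the constant integer $j$ is so large that eventually $\lambda^5\le n^\epsilon$, $\lambda^3\le m$, and $G$ runs in time at most $n$. Put $D=2d+3\lceil\log\lambda\rceil$, so that eventually $D\le\lambda$.

For $0\le r\le\lambda$, consider matrices $h_1\in\mathbb F_2^{r\times\lambda}$ and $h_2\in\mathbb F_2^{(\lambda-r+D)\times3\lambda}$, and a seed $u\in\{0,1\}^\lambda$. Define
$$V_r(h_1,h_2,u,\pi)=(h_1,\;h_2,\;h_1u,\;h_2G(u),\;\pi)\in\mathbb F_2^m.$$
The first four fields take $O(\lambda^2)$ bits, and the string $\pi$ fills the remaining positions. The argument of $V_r$ has $m-D$ bits.

Let $Q$ use $\lceil\log(\lambda+1)\rceil$ seed bits to choose $r$, replacing values above $\lambda$ by zero. It uses $m-D$ more bits to choose the argument of $V_r$, and labels $z$ by $\langle V_r,S_m(z'')\rangle$. Its running time is eventually bounded by a polynomial independent of $G$ and $\epsilon$, so one $t_0$ serves for all these samplers. By Lemma 3.3, for some constant $c$,
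$$\mathsf{pSC}^t_{\theta_2}(x,M_xV)\le s_0:=m-D+\lceil\log(\lambda+1)\rceil+c \tag{4}$$
whenever $M_x$ is invertible and $V$ belongs to the union $\mathcal R$ of the ranges of the maps $V_r$.

*Recognizing the labels.* Suppose that the failure probability $\varepsilon_n$ of $B$ is at most $4^{-d}n^{-\epsilon}$ for infinitely many $n$, and fix a large such $n$. Then $2^D\varepsilon_n\le8\lambda^{-2}$. Define
$$\psi(V)=\Pr_{x,B}\big[B(1^n,x,M_xV)\le s_0+d\ \big|\ M_x\text{ is invertible}\big].$$
For uniform $V$ and invertible $M_x$, the labels $M_xV$ are uniform. By (3), $B$ fails with probability at most $4\varepsilon_n$ under this conditioning. A correct output of at most $s_0+d$ implies $\mathsf{pSC}^t_{\theta_1}\le s_0+2d$. Lemma 3.1 and (4) therefore give, for uniform $V$,
$$\mathbb E\psi\le4\varepsilon_n+\frac{2^{s_0+2d+1-m}}{\theta_1}=O(\lambda^{-2}),\qquad \mathbb E[\mathbf 1_{\mathcal R}(1-\psi)]\le4\varepsilon_n. \tag{5}$$

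Choose $r$ such that $I=\{u:2^r\le|G^{-1}(G(u))|<2^{r+1}\}$ has size at least $2^\lambda/(\lambda+1)$. Let $P$ be the distribution of $V_r$ when $u$ is uniform in $I$ and the other arguments are uniform. Let $f$ be its density with respect to the uniform distribution.

The second moment of $f$ is $2^{\lambda+D}$ times the probability that two independent seeds in $I$ collide under both hashes. Separate equal seeds, different seeds with equal images, and seeds with different images. This gives
$$\mathbb Ef^2\le2^{\lambda+D}\Big(\frac1{|I|}+\frac{2^{r+1}}{|I|}2^{-r}+2^{-\lambda-D}\Big)\le4(\lambda+1)2^D.$$
Since $P$ is supported on $\mathcal R$, Cauchy–Schwarz and (5) give
$$\mathbb E_P(1-\psi)\le\sqrt{16(\lambda+1)2^D\varepsilon_n}\le\tfrac12.$$

*The distinguisher.* For $g\in\{0,1\}^{3\lambda}$, put $\bar\psi(g)=\mathbb E\,\psi(h_1,h_2,\xi,h_2g,\pi)$, where $h_1,h_2,\pi$ and $\xi\in\{0,1\}^r$ are uniform.

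Under $P$, conditioned on $G(u)=g$, the seed is uniform on a set of size at least $2^r$. The density of $(h_1,h_1u)$ then has second moment at most $2^r(2^{-r}+2^{-r})=2$. Hence $\mathbb E_P[\psi\mid G(u)=g]^2\le2\bar\psi(g)$. Averaging and using $\mathbb E_P\psi\ge1/2$ yields $\mathbb E_{u\in I}\bar\psi(G(u))\ge1/8$. For an unrestricted uniform seed, it follows that
$$\mathbb E_u\bar\psi(G(u))\ge\frac1{8(\lambda+1)}.$$

The matrix $h_2$ has full row rank except with probability $2^{-\lambda}$. For uniform $g$, (5) thus gives $\mathbb E_g\bar\psi(g)=O(\lambda^{-2})$.

Consider the test that receives $g$, samples the vector in the definition of $\bar\psi$ and the points $x$, and accepts if $M_x$ is invertible and $B$ outputs at most $s_0+d$. By (3), its advantage against $G$ is at least $1/(40\lambda)$.

This test depends on $(n,r)$, and each $\lambda$ has polynomially many such pairs. A uniform distinguisher samples to estimate the advantage of every pair within $1/(200\lambda)$, with total error probability $2^{-\lambda}$. It then runs the test with the best estimate. Its advantage is at least $1/(100\lambda)$ for infinitely many $\lambda$, a contradiction. ∎

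The bound is optimal up to the factor $n^{-\epsilon}$. By (2), on distinct points the constant answer $m+c_{\theta_2}-d$ fails only if $\mathsf{pSC}^t_{\theta_2}<m+c_{\theta_2}-2d$. By Lemma 3.1, this has probability $O(4^{-d})$.

## 5. Anticoncentration on Uniform Datasets

Fix $0<\theta<1$. Let $K$ be the largest power of two not exceeding $n^{1/21}$, and put
$$q=7\log K,\qquad \delta=\frac{1-\theta}{20K^4},\qquad \zeta=\frac{\delta}{3K}.$$
For an integer $s\ge0$, define the event
$$\mathcal B_s=\{F_s\ge\theta-\delta\ \text{ and }\ F_{s+2d}\le\theta+\delta\}.$$

**Theorem 5.1** (Restatement of Theorem 1.4). *On a uniform dataset, $\Pr[\bigcup_s\mathcal B_s]=O(4^{-d}/K)$.*

Let $c_0=c_{(1+\theta)/2}$ be the constant from (2). In Sections 5.1–5.3 we fix $s$ such that $s'=s+2d$ satisfies
$$m-\log K<s'<m+c_0, \tag{6}$$
and we write $\mu=2^{s+1-m}$. All bounds are uniform over these $s$. Since $d=O(\log n)$, the quantity $\mu/K$ is at least an inverse polynomial, so it absorbs negligible terms.

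### 5.1. Planted Certificates

Let $\mathbb F$ be the field with $K^4$ elements. We read the first $8\log K$ bits of a tape $w$ as a pair $(w_1,w_2)\in\mathbb F^2$. A *line* is a set $\{(w_1,w_2):w_2=\alpha w_1+b\}$ with $\alpha,b\in\mathbb F$. A tape *lies on* a line if its pair belongs to that line.

A *name* consists of a list of at most $m$ heads, their tags, a payload of at most $2m$ bits, and an element of $\mathbb F$. Encode names injectively as elements $\nu\in\mathbb F_{2^N}$, for a suitable schedule $N$. Identifying $\mathbb F_{2^N}^n$ with $\mathbb F_2^{nN}$, define
$$\Gamma(\nu,z'')=\big\langle(1,\nu,\dots,\nu^{n-1}),\,S_{nN}(z'')\big\rangle.$$
A name $\nu$ *fits* $(x,y)$ if $\Gamma(\nu,x_i'')=y_i$ for all $i\in[m]$.

Let $\sigma_*$ be the header of the following polynomial-time procedure.

1. Read the first $4\log K$ tags as an element $\alpha\in\mathbb F$, and compute $b=w_2-\alpha w_1$.
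2. Form the name $\nu$ from the heads of the retained points, the tags, the payload and $b$.
3. On query $z$, return $\Gamma(\nu,z'')$.

A *plant* is a pair $(C,b)$ in $\mathcal E=\mathcal C(\sigma_*,s')\times\mathbb F$. Its line has the slope $\alpha$ given by the tags of $C$ and the intercept $b$. Its name, formed as in step 2, depends on the dataset only through the heads. A plant fits if its name does. Two facts follow from the construction.

- If a plant fits, then its certificate, which has price $s'$, is valid on every tape on its line.
- If the heads are distinct, then different plants have different names.

Names depend on heads, while fitting is decided by tails. This separation gives near independence.

**Lemma 5.2** (Near independence). *Fix $y$ and sets of names $\mathcal N_1,\dots,\mathcal N_r$, where $r\le K^7$. Let $Z_j$ count the names in $\mathcal N_j$ that fit, for independent uniform tails. Let $Z_j^*$ be the same count in an experiment where each name fits independently with probability $2^{-m}$. Then*
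$$\mathbb E\prod_jZ_j=(1\pm\eta)\,\mathbb E\prod_jZ_j^*,\qquad \eta=2^{-n/6}.$$

*Proof.* Take $h\le K^7\le n^{1/3}$ distinct names. Their Vandermonde vectors are linearly independent over $\mathbb F_{2^N}$, hence over $\mathbb F_2$. On a uniform tail, every nonempty parity of their $\Gamma$-values therefore has bias at most $2^{-n/5}$. By Fourier inversion, each pattern of values has probability $2^{-h}(1\pm2^{h-n/5})$. The $m$ tails are independent, so all $h$ names fit with probability $(1\pm\eta)2^{-hm}$. Expand $\prod_jZ_j$ and apply this to the distinct names in each term. ∎

For a nonempty set $\mathcal E'$ of plants, define its *density* at $(x,y)$ to be $2^m$ times the fraction of plants in $\mathcal E'$ that fit. If $x$ has a repeated head, define the density to be $1$ instead. For each $x$, the density has average $1$ over $y$. Let $\rho$ be the density of $\mathcal E$.

**Lemma 5.3** (Planting barely changes the data). *Every event $\mathcal H$ on datasets satisfies*
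$$\mathbb E[\rho\,\mathbf 1_{\mathcal H}]\le(1+1/K)\Pr[\mathcal H]+\mathrm{negl}.$$

*Proof.* By Lemma 3.2 and (6),
$$\Lambda:=2^{-m}|\mathcal E|\ge K^42^{s'-m-|\sigma_*|-8}=\Omega(K^3).$$
Fix distinct heads and the labels. Then $\rho=Z/\Lambda$, where $Z$ counts fitting names. For a constant even $r$, expand $(\rho-1)^r$ and apply Lemma 5.2 and (1). This gives
$$\mathbb E(\rho-1)^r=O_r(\Lambda^{-r/2}+\eta)=O_r(K^{-3r/2}).$$
The same bound is trivial for repeated heads. Pointwise, $\rho\le1+1/K+K^{r-1}(\rho-1)^r$. The last term has expectation $O_r(K^{-r/2})$, and $r$ is an arbitrary even constant. ∎

### 5.2. Planting Fools Short Protocols

Choose a uniform plant, and then a uniform $q$-element subset $T$ of its retained indices. Let $\ell$ be its line and $k$ its number of retained points. Call $\iota=(\ell,k,T)$ the *type*.

By the product structure in Lemma 3.2, $\ell$ is a uniform line and $T$ is an independent uniform $q$-subset of $[m]$. Given $\iota$, the plant is uniform in the set $\mathcal E_\iota$ of plants with line $\ell$ whose retained set has size $k$ and contains $T$. Writing $\rho_\iota$ for the density of $\mathcal E_\iota$, we obtain
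$$\rho=\mathbb E_\iota\,\rho_\iota. \tag{7}$$

A *$T$-protocol* has one message for each $i\in T$. Message $i$ is an arbitrary function of the dataset that does not depend on the head $x_i'$. The messages have fixed lengths, which sum to at most $K^{13}$.

**Lemma 5.4** (Fooling). *Fix a type $\iota=(\ell,k,T)$. If $\chi\in\{0,1\}$ is determined by the messages of a $T$-protocol, then $|\mathbb E[(\rho_\iota-1)\chi]|\le2^{-K}$.*

*Proof.* Put $R=2^q=K^7\le n^{1/3}$. The fraction of $k$-sets that contain $T$ is at least $((k-q)/m)^q\ge64^{-q}$. Fixing the line fixes $b$ and $4\log K$ tags. Lemma 3.2 and (6) therefore give
$$\Lambda_\iota:=2^{-m}|\mathcal E_\iota|\ge\frac{2^{s'-m-|\sigma_*|}}{4(m+1)}\,K^{-4}\,64^{-q}\ge n^{-O(1)}.$$

Draw two independent heads for each index in $T$. For $\omega\in\{0,1\}^T$, let $x^\omega$ use the heads selected by $\omega$. The other heads, all tails and all labels are shared. We bound
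$$\Delta=\mathbb E\prod_{\omega\in\{0,1\}^T}\big(\rho_\iota(x^\omega,y)-1\big)$$
by first conditioning on the $m+q$ heads and the labels.

Suppose these heads are distinct. Every plant in $\mathcal E_\iota$ retains all of $T$, so its name on $x^\omega$ determines both the plant and $\omega$. The $R$ sets of names are thus disjoint, and each has size $|\mathcal E_\iota|$. By Lemma 5.2, the product of $\rho_\iota(x^\omega,y)$ over any set of values of $\omega$ has expectation $1\pm\eta$. When we expand the product in $\Delta$, the main terms cancel. The conditional expectation is at most $2^R\eta$ in absolute value.

The heads fail to be distinct with probability at most $(m+q)^22^{-n/2}$. In that case Hölder's inequality bounds the conditional expectation by $\max_\omega\mathbb E|\rho_\iota(x^\omega,y)-1|^R$. If $x^\omega$ has a repeated head, this moment is zero. Otherwise Lemma 5.2 and (1) bound it by
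$$1+2(1+R/\Lambda_\iota)^R=n^{O(R)}.$$

Combining the two cases gives
$$\Delta\le2^{R-n/6}+n^{O(R)}2^{-n/2}\le2^{-n/7}.$$

The indicator of a fixed tuple of messages is a product $\prod_{i\in T}\chi_i$ in which $\chi_i$ does not depend on $x_i'$. Apply Lemma 2.5 to each accepting tuple, with the heads in $T$ as the variables $u_i$ and the rest of the dataset as $\xi$. Summing over the tuples and using $n\ge K^{21}$, we get
$$|\mathbb E[(\rho_\iota-1)\chi]|\le2^{K^{13}}\Delta^{1/R}\le2^{K^{13}-K^{14}/7}\le2^{-K}.\qquad∎$$

### 5.3. A Protocol for the Other Certificates

Call a certificate *light for $T$* if its price is at most $s$ and at least two indices of $T$ are not retained. Its program is arbitrary. Let $W_T=W_T(x,y)$ be the set of tapes on which some light certificate is valid. Put
$$F^T=\Pr_w[w\in W_T],\qquad F^{T,\ell}=\Pr_w[w\in W_T\text{ or $w$ lies on }\ell].$$
We always have $F^T\le F_s$. If the heads are distinct and $\rho_\iota(x,y)>0$, then some plant with line $\ell$ fits. Since $s\le s'$, in that case
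$$F^{T,\ell}\le F_{s'}. \tag{8}$$

The next lemma is where the locality of decoding is used.

**Lemma 5.5** (The protocol). *Fix $T$ and a list of $K^{11}$ tapes. There is a $T$-protocol whose messages either signal overflow or determine which of the listed tapes belong to $W_T$. On a uniform dataset, overflow has probability at most $4\mu/K$.*

*Proof.* The *pair* of a light certificate consists of the two smallest indices of $T$ that it does not retain. A *candidate* for $\{i,i'\}$ is a certificate with that pair, together with a position in the tape list, such that on that tape the certificate correctly labels all $m-2$ points with indices outside the pair.

A certificate sees only its retained points and the query. The list of candidates for $\{i,i'\}$, in lexicographic order, therefore depends on neither $x_i$ nor $x_{i'}$. Whether a candidate is correct at $i'$ does not depend on $x_i$, and the same holds with $i$ and $i'$ exchanged.

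Message $i$ has a field for each pair $\{i,i'\}\subseteq T$. If the pair has more than $K^{12}$ candidates, the field signals overflow. Otherwise it records, for each candidate in order, its position in the tape list and whether it is correct at $i'$. After padding, the total length is $O(q^2K^{12}\log K)\le K^{13}$.

A light certificate is valid on a listed tape exactly when it forms a candidate with that tape and is correct at both indices of its pair. In the absence of overflow, the messages thus determine which listed tapes lie in $W_T$.

The labels are uniform and independent of the points. The expected number of candidates, summed over all pairs, is therefore at most $K^{11}2^{s+1}2^{-(m-2)}=4\mu K^{11}$. Markov's inequality bounds the probability of overflow. ∎

On uniform data, light certificates account for nearly all of $F_s$, and a random line adds many new tapes.

**Lemma 5.6** (Loss and gain). *For a uniform dataset and an independent random type,*
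$$\Pr[F_s-F^T>\zeta]=O(\mu/K),\qquad \Pr[F^T\ge\theta-2\delta,\ F^{T,\ell}<\theta+3\delta]=O(\mu/K).$$

*Proof.* By (6) and Lemma 3.1, every certificate of price at most $s$ retains fewer than half of the points. It retains at least $q-1$ indices of the uniform set $T$ with probability at most $q2^{1-q}=2qK^{-7}$. On each tape it is valid with probability $2^{-m}$, independently of $T$. A union bound gives $\mathbb E[F_s-F^T]\le2q\mu K^{-7}$. Since $\zeta=\Theta(K^{-5})$, Markov's inequality proves the first estimate.

For the second, fix a dataset and a set $T$ with $\theta-2\delta\le F^T<\theta+3\delta$. Other choices cannot contribute. By Lemma 3.1, these choices have total probability $O(\mu)$.

Let $\phi(w_1,w_2)$ be the conditional probability that a tape with this initial pair lies outside $W_T$. Let $\bar\phi(\ell)$ be the average of $\phi$ on $\ell$. Then
$$F^{T,\ell}=F^T+K^{-4}\bar\phi(\ell).$$
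For a uniform line, the values $\alpha w_1+b$, for $w_1\in\mathbb F$, are uniform and pairwise independent. So $\bar\phi(\ell)$ has mean $1-F^T\ge(1-\theta)/2$ and variance at most $K^{-4}$. By Chebyshev's inequality, $\bar\phi(\ell)\ge(1-\theta)/4$ except with probability $O(K^{-4})$. In that case $F^{T,\ell}\ge F^T+5\delta\ge\theta+3\delta$. ∎

### 5.4. Proof of Theorem 5.1

We first show that $\Pr[\mathcal B_s]=O(\mu/K)$ for each $s$ satisfying (6).

Divide $[\theta-2\delta,\theta-\delta)$ into $K$ half-open intervals of length $3\zeta$. By Lemma 3.1, $\Pr[F_s\ge\theta-2\delta]=O(\mu)$. One of the intervals, $[\tau,\tau+3\zeta)$, therefore satisfies
$$\Pr[\tau\le F_s<\tau+3\zeta]=O(\mu/K). \tag{9}$$
Let $\mathcal H=\{F_s\ge\tau,\ F_{s'}>\theta+\delta\}$. The events $\mathcal B_s$ and $\mathcal H$ are disjoint subsets of $\{F_s\ge\tau\}$. It suffices to prove
$$\Pr[F_s\ge\tau]\le\Pr[\mathcal H]+O(\mu/K). \tag{10}$$

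Independently draw a uniform dataset, a random type $\iota=(\ell,k,T)$ and $K^{11}$ uniform tapes. Let $\chi=1$ if the following three conditions hold, and let $\chi=0$ otherwise.

1. The protocol of Lemma 5.5 does not overflow.
2. At least a $\tau+\zeta$ fraction of the drawn tapes belong to $W_T$.
3. At least a $\theta+2\delta$ fraction of them belong to $W_T$ or lie on $\ell$.

For a fixed type and fixed tapes, $\chi$ is determined by the messages of that protocol.

Call the tapes *accurate* if the two fractions are within $\zeta$ of $F^T$ and $F^{T,\ell}$, respectively. For every dataset and type, Hoeffding's inequality bounds the probability of inaccuracy by $4\exp(-2K^{11}\zeta^2)=e^{-\Omega(K)}$.

*Uniform data.* Suppose that $F_s\ge\tau+3\zeta$, that neither event of Lemma 5.6 occurs, that there is no overflow, and that the tapes are accurate. Then $F^T\ge\tau+2\zeta$ and $F^{T,\ell}\ge\theta+3\delta$, so $\chi=1$. Together with (9), this gives
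$$\Pr[F_s\ge\tau]\le\mathbb E\chi+O(\mu/K). \tag{11}$$

*Planted data.* Suppose that $\rho_\iota\chi>0$, that the heads are distinct, and that the tapes are accurate. Then $F_s\ge F^T\ge\tau$. By (8), also $F_{s'}\ge F^{T,\ell}\ge\theta+2\delta-\zeta>\theta+\delta$. Thus $\mathcal H$ holds.

Weighting by $\rho_\iota$ leaves the points uniform and leaves the tapes independent of the dataset. Repeated heads and inaccurate tapes therefore still have negligible probability under this weighting. Using (7), we get
$$\mathbb E[\rho_\iota\chi]\le\mathbb E[\rho_\iota\mathbf 1_{\mathcal H}]+\mathrm{negl}=\mathbb E[\rho\,\mathbf 1_{\mathcal H}]+\mathrm{negl}. \tag{12}$$

*Comparison.* Apply Lemma 5.4 for each type and each list of tapes, then (12), and then Lemma 5.3:
$$\mathbb E\chi\le\mathbb E[\rho_\iota\chi]+2^{-K}\le(1+1/K)\Pr[\mathcal H]+\mathrm{negl}.$$
Since $\Pr[\mathcal H]=O(\mu)$, this and (11) prove (10).

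*Summing over prices.* The values of $\mu$ in the range (6) form a geometric series with sum $O(4^{-d})$. That range contributes $O(4^{-d}/K)$.

If $s+2d\le m-\log K$, Lemma 3.1 gives $\Pr[\mathcal B_s]\le2^{s+1-m}/(\theta-\delta)$. These bounds also sum to $O(4^{-d}/K)$.

If $s+2d\ge m+c_0$ and the points are distinct, (2) gives $F_{s+2d}\ge(1+\theta)/2>\theta+\delta$. The union of these remaining events has negligible probability. ∎

## 6. Easiness without One-Way Functions

The following lemma is the uniform-data form of the inversion argument in [LP20, LP23] and [Myr, Theorem 5.1]. We include a proof for completeness. Put $s_{\max}=m+b_m$.

**Lemma 6.1** (Estimation). *Suppose one-way functions do not exist, and let $p$ be a positive integer polynomial. There is a PPT algorithm with the following guarantee for infinitely many $n$. On a uniform dataset, with probability at least $1-1/p(n)$, it outputs numbers $\widehat F_s$ satisfying $|\widehat F_s-F_s|\le1/p(n)$ for all $0\le s\le s_{\max}$.*

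*Proof.* A *core* consists of an integer $s$ written with $\lceil\log(s_{\max}+1)\rceil$ bits, a tape $w$, a point vector $x$ and a string of $s_{\max}$ bits. Let $N(n)\ge n$ be a strictly increasing integer polynomial that bounds the length of a core.

On an input whose length lies in $[N(n),N(n+1))$, the function $f$ reads a core for $n$ and ignores the other bits. Suppose that $s\le s_{\max}$ and that the first $s$ bits of the last field encode a certificate, as in Lemma 3.1. Then $f$ outputs $(n,s,w,x,y)$, where $y$ is the labeling of $x$ by that certificate on $w$. In all other cases it outputs $\bot$.

If $g_w(x,y)\le s_{\max}$, then on a uniform input of such a length, the output $(n,g_w(x,y),w,x,y)$ has probability at least
$$\frac{2^{-t-nm-s_{\max}}}{2(s_{\max}+1)}\ge\frac{2^{-t-nm-m}}{J},\qquad J=4(m+1)(s_{\max}+1). \tag{13}$$
Apply Theorem 2.3 to $f$ with an increasing polynomial $P(n)\ge2Jnp(n)^3$. For infinitely many $n$, the interval $[N(n),N(n+1))$ contains a length at which the inverter fails with probability at most $1/P(n)$. Fix such an $n$.

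Given $(w,x,y)$, run the inverter on $(n,s,w,x,y)$ for every $s\le s_{\max}$ and every length in the interval. Check each answer by evaluating $f$. Return the least $s$ with a verified preimage, or $s_{\max}+1$ if there is none.

A verified preimage contains a valid certificate of price $s$. By (13), the returned value therefore equals $\min\{g_w(x,y),s_{\max}+1\}$ except with probability $J/P(n)$ over uniform $(w,x,y)$ and the inverter's coins.

Repeat this on $np(n)^2$ independent tapes and output the empirical cumulative frequencies. Some minimum is computed incorrectly with probability at most $1/(2p(n))$. By Hoeffding's inequality, some frequency of the true minima is off by more than $1/p(n)$ with probability at most $2(s_{\max}+1)e^{-2n}$. The sum is eventually at most $1/p(n)$. ∎

**Theorem 6.2** (Restatement of Theorem 1.2). *Suppose one-way functions do not exist, and let $0<\theta<1$ be rational. There is a PPT algorithm $B$ such that, for infinitely many $n$,*
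$$\Pr_{x,y,B}\big[\,|B(1^n,x,y)-\mathsf{pSC}^t_\theta(x,y)|\le d\,\big]\ge1-4^{-d}n^{-1/22}.$$

*Proof.* Take $K$ and $\delta$ from Section 5. Apply Lemma 6.1 with a polynomial $p\ge\max\{2/\delta,\,n4^d\}$. Let $\hat s$ be the least $s\le s_{\max}$ with $\widehat F_s\ge\theta-\delta/2$, and output $\hat s+d$. If there is no such $s$, output zero.

Suppose that the estimates are within $\delta/2$, that the points are distinct, and that no event $\mathcal B_s$ occurs. Write $h=\mathsf{pSC}^t_\theta(x,y)$. By (2), $h\le s_{\max}$. Since $F_h\ge\theta$, the integer $\hat s$ exists and $\hat s\le h$.

We also have $F_{\hat s}\ge\theta-\delta$. As $\mathcal B_{\hat s}$ does not occur, $F_{\hat s+2d}>\theta+\delta$, and so $h\le\hat s+2d$. The output is therefore within $d$ of $h$.

At the lengths supplied by Lemma 6.1, Theorem 5.1 shows that these suppositions fail with total probability at most
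$$1/p(n)+\mathrm{negl}+O(4^{-d}/K)=O(4^{-d}n^{-1/21}).$$
This is eventually at most $4^{-d}n^{-1/22}$. ∎

**Corollary 6.3** (Restatement of Corollary 1.3). *Fix an efficiently universal decoder and schedules $m\ge n^\kappa$ and $0\le d=O(\log n)$. There is a polynomial $t_0$ such that, for every polynomial clock $t\ge t_0$ and every rational $0<\theta<1$, the following are equivalent.*

1. *One-way functions exist.*
2. *For every $\epsilon>0$, every PPT algorithm eventually fails with probability greater than $4^{-d}n^{-\epsilon}$ to compute $\mathsf{pSC}^t_\theta$ within $d$ on a uniform dataset.*
3. *Statement 2 holds for the single value $\epsilon=1/22$.*

*Proof.* Theorem 4.1 with $\theta_1=\theta_2=\theta$ shows that 1 implies 2. Statement 2 implies 3, and Theorem 6.2 shows that 3 implies 1. ∎

## Appendix A. Exact Recovery on General PAC-Style Samples

A PAC-style distribution draws independent points from a polynomial-time sampler and labels them by an independently sampled, efficiently computable concept. Open Problem 1 of [Myr] assumes that one-way functions do not exist. It asks whether $\mathsf{pSC}^t_{2/3}$ is then exactly computable, with any inverse-polynomial error and for infinitely many $n$, on every such distribution. The question covers every sample size $m\ge1$ and, in particular, every large enough polynomial clock.

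**Proposition A.1.** *Suppose this question has a positive answer for every efficiently universal decoder, and suppose one-way functions do not exist. Let $\mathcal L\in\mathsf{PP}$, and fix a polynomial-time samplable distribution on $n$-bit strings and a positive polynomial $p$. Then some PPT algorithm decides $\mathcal L$ on that distribution with error at most $1/p(n)$ for infinitely many $n$.*

*Proof.* Take a machine that uses $h=\mathrm{poly}(n)$ coins and accepts with probability at least $1/2+2^{-h}$ on $\mathcal L$, and at most $1/2$ elsewhere. Modify it to accept outright with probability $\gamma=\lfloor2^{h+1}/3\rfloor2^{-h-1}$. Since $1/3-2^{-h-1}<\gamma<1/3$, the new machine accepts with probability at least $2/3$ exactly on $\mathcal L$.

Define a decoder $U'$ as follows. On the program $0$, it runs the new machine on the query, using the public tape as coins. On a program $11\beta$, it runs $U$ with program $\beta$. On every other program it returns zero. This decoder is efficiently universal.

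Take $m=1$, draw the point $z$ from the given distribution, and use the constant concept $1$. A certificate of price at most $2$ has a program of length at most one, and among these only the program $0$ can return $1$. At every large enough clock, therefore, $\mathsf{pSC}^t_{2/3}(z,1)\le2$ if and only if $z\in\mathcal L$. The assumed algorithm for $U'$ decides $\mathcal L$ with the required error. ∎
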